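# Delay thresholds for the synchronal and cyclic algorithms for strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the synchronal and cyclic algorithms of Tian and Di for $k$-strict pseudo-contractions with a common fixed point, when the relaxation parameter $\beta\in(0,1)$ is constant and the values of the mappings are up to $d$ steps old. Strong convergence is guaranteed below a threshold in $k$ and can fail above it. For a constant delay the threshold is $\beta/(1+(1-\beta)d)^2$. For arbitrary delays it is the same if $(1-\beta)d\le\sqrt2-1$. It always lies between $\beta^{d+1}/4$ and $\beta^{d+1}$ for such delays, and is asymptotic to $\beta^{d+1}$ as this number tends to zero. We also find the exact threshold for the cyclic algorithm with $d=1$, and for the equally weighted synchronal algorithm whose terms are refreshed cyclically.

## 1. Introduction

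Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of $T:H\to H$. For $k\in[0,1)$, the mapping $T$ is a *$k$-strict pseudo-contraction* when
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in H.$$
Our standing assumptions are the following.

- **(A1)** $T_1,\dots,T_N$ are $k$-strict pseudo-contractions and $\Omega=\bigcap_iF(T_i)\ne\emptyset$.
- **(A2)** $f$ is a contraction with coefficient $\rho$, the operator $G$ is Lipschitzian and $\eta$-strongly monotone, and $\mu,\gamma>0$ satisfy $\gamma\rho<\mu\eta$.
- **(A3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Under them, exactly one $x^*\in\Omega$ satisfies
$$\langle(\gamma f-\mu G)x^*,x-x^*\rangle\le0\qquad\forall x\in\Omega.\tag{1.1}$$

Building on Yamada [2] and Tian [3], Tian and Di [1] approximated $x^*$ by two algorithms. With a constant relaxation parameter $\beta$, these read
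$$z_n=\beta x_n+(1-\beta)\sum_{i=1}^N\lambda_{i,n}T_ix_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)z_n.$$
In the *synchronal algorithm*, $\lambda_{i,n}=\lambda_i>0$ and $\sum_i\lambda_i=1$. In the *cyclic algorithm*, $\lambda_{i,n}$ is $1$ for $i=[n+1]$ and $0$ otherwise, where $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. Their theorems assume $k\le\beta$, and every mapping is evaluated at the current iterate.

We ask how far this last requirement can be relaxed. Fix $\beta\in(0,1)$ and an integer $d\ge1$, and put $h=1-\beta$. Starting from arbitrary $x_{-d},\dots,x_0$, consider
$$\begin{cases}z_n=\beta x_n+h\sum_{i=1}^N\lambda_{i,n}T_ix_{\sigma_i(n)},\qquad n-d\le\sigma_i(n)\le n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)z_n,\end{cases}\tag{1.2}$$
with synchronal or cyclic weights. One special case combines the two algorithms. It evaluates one mapping per step in cyclic order and averages the latest $N$ values:
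$$z_n=\beta x_n+\frac hN\sum_{j=n-N+1}^{n}T_{[j+1]}x_j.\tag{1.3}$$
This bookkeeping comes from the incremental aggregated gradient method [4].

Elsner, Koltracht and Neumann [5] allowed outdated values of paracontractions in finite dimensions. Combettes and Glaudin [6] and Wu et al. [7] allowed outdated values of averaged operators. For such mappings the parameters need not depend on the delay bound.

Following Peng et al. [8], Heaton and Censor [9] used outdated residuals of nonexpansive mappings $R_i$:
$$x_{n+1}=x_n-s(I-R_{i_n})x_{\sigma(n)}.$$
They proved weak convergence for $0<s<1/(2d+1)$.

On the real line, Nenya, Tkachenko and Trofimchuk [10] found sharp stability conditions for $x_{n+1}=qx_n+f_n(x_n,\dots,x_{n-d})$ under a negative feedback condition of Yorke type. The saw-tooth example that gives our bound $\beta^{d+1}$ belongs to this scalar tradition, which goes back to Myshkis. We know of no sharp result for (1.2) with $k>0$ in dimension greater than one.

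The *threshold* of a class of schemes is the supremum of those $k$ for which every scheme in the class converges strongly to $x^*$, for every $H$, all initial points and all data satisfying (A1)–(A3). The number $N$ is unrestricted, except in (1.3). We prove the following.

| Class | Threshold |
|---|---|
| Either algorithm, constant delay $d$ | $\beta/(1+hd)^2$ |
| Either algorithm, arbitrary delays, $hd\le\sqrt2-1$ | $\beta/(1+hd)^2$ |
| Either algorithm, arbitrary delays, all $\beta,d$ | between $\beta^{d+1}/(1+\min\{1,4\beta^{(d+1)/6}\})^2$ and $\beta^{d+1}$ |
| Cyclic algorithm, arbitrary delays, $d=1$ | $\beta/(2-\beta)^2$ if $\beta\ge\frac12$, and $\beta^2/(1+\beta^3)$ if $\beta<\frac12$ |
| Scheme (1.3), $N\ge2$ | $\dfrac{\beta+h^2(N^2-1)/12}{(1+h(N-1)/2)^2}$ |

Thus the maximal age $d$ of the data does not by itself determine the admissible range of $k$. For fixed $\beta$ and growing $d$, the threshold decays exponentially for arbitrary delays, decays quadratically for a constant delay, and tends to $1/3$ for (1.3).

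We do not decide convergence at the threshold itself. For arbitrary delays, the exact value remains open outside the cases in the table.

## 2. Preliminaries

**Lemma 2.1** (see [11]). *A $k$-strict pseudo-contraction $T:H\to H$ is Lipschitzian and $F(T)$ is closed and convex. If $u_n\to u$ weakly and $u_n-Tu_n\to0$ strongly, then $u\in F(T)$.*

We call the family $(\lambda_{i,n},\sigma_i(n))$ a *schedule* and extend it to all $n\in\mathbb Z$. For the $\lambda_{i,n}$, for a constant delay and for (1.3), we keep the same formulas. In the other cases we put $\sigma_i(n)=n$ for $n<0$. Write $\Lambda_n(j)=\sum_{i:\sigma_i(n)\le j}\lambda_{i,n}$, which vanishes for $n>j+d$.

The next construction is a form of Kolmogorov's absolute probability sequence for an inhomogeneous Markov chain.

**Lemma 2.2.** *Every schedule has weights $p_j\in[\beta^d,1]$ such that*
$$p_j\ge\beta p_{j+1},\qquad p_j+h\sum_{n>j}p_n\Lambda_n(j)=1\qquad(j\in\mathbb Z).\tag{2.1}$$
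*For such weights and every absolutely summable real sequence $(a_n)$,*
$$\sum_np_n\sum_i\lambda_{i,n}\Big(a_n+h\sum_{j=\sigma_i(n)}^{n-1}a_j\Big)=\sum_na_n.\tag{2.2}$$

*Proof.* Fix $M$. Put $p_j=1$ for $j\ge M$, and define $p_j=1-h\sum_{j<n\le M}p_n\Lambda_n(j)$ for $j<M$. Since $\Lambda_n(j)\le\Lambda_n(j+1)$, subtracting consecutive equations gives $p_j\ge\beta p_{j+1}>0$ by downward induction. Hence $p_j\le1$ and
$$1\le p_j\Big(1+h\sum_{u=1}^d\beta^{-u}\Big)=p_j\beta^{-d}.$$
A diagonal limit as $M\to\infty$ gives (2.1). Interchanging the sums gives (2.2). □

For a sequence $x=(x_j)$ and an array $y=(y_{i,j})$, put
$$\bar y_n=\sum_i\lambda_{i,n}y_{i,\sigma_i(n)},\quad v_n=\bar y_n-x_n,\quad z_n=x_n+hv_n,\quad e_n=x_{n+1}-z_n,$$
$$U_n=\sum_i\lambda_{i,n}\|y_{i,\sigma_i(n)}-x_{\sigma_i(n)}\|^2,\qquad W_n=\beta\|v_n\|^2+\sum_i\lambda_{i,n}\|y_{i,\sigma_i(n)}-\bar y_n\|^2.$$
Expanding the squares gives
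$$\|z_n\|^2=\beta\|x_n\|^2+h\sum_i\lambda_{i,n}\|y_{i,\sigma_i(n)}\|^2-hW_n.\tag{2.3}$$

**Definition 1.** A *test pair* is a square-summable pair $(x,y)$ that vanishes for all sufficiently negative $j$. A schedule has *property* $E(K)$, where $K>0$, if for some weights as in Lemma 2.2,
$$\sum_np_n(KU_n-W_n)\le0$$
for every real test pair with $e_n\equiv0$.

By expansion in an orthonormal basis, the inequality then also holds for $H$-valued test pairs with $e_n\equiv 0$.

**Lemma 2.3.** *Assume (A1)–(A3). If the schedule has property $E(K)$ and $k<K$, then the sequence (1.2) converges strongly to $x^*$.*

*Proof.* Translate so that $x^*=0$, and write $r_n=\|x_n\|^2$. The letters $C,\varepsilon$ denote positive constants that depend only on the data and may change from line to line.

**Step 1.** If a test pair satisfies $\|y_{i,j}\|^2\le r_j+k\|y_{i,j}-x_j\|^2$ for all $i,j$, then
$$\varepsilon\sum_n(U_n+W_n)\le\sum_n\big(2p_n\langle e_n,z_n\rangle+C\|e_n\|^2\big).\tag{2.4}$$

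Indeed, (2.3) gives
$$r_{n+1}-\beta r_n-h\sum_i\lambda_{i,n}r_{\sigma_i(n)}\le h(kU_n-W_n)+2\langle e_n,z_n\rangle+\|e_n\|^2.$$
Multiply by $p_n$ and sum. The left side sums to zero, by (2.2) with $a_n=r_{n+1}-r_n$. With $U=\sum p_nU_n$ and $W=\sum p_nW_n$, we get
$$h(W-kU)\le2\sum_np_n\langle e_n,z_n\rangle+\|e\|_2^2.$$

Put $\xi_n=\sum_{j<n}\beta^{n-1-j}e_j$, so that $\|\xi\|_2\le\|e\|_2/h$. The defects $e_n$ of the test pair $(x-\xi,y)$ vanish. Property $E(K)$ and Minkowski's inequality therefore give $\sqrt{KU}\le\sqrt W+C\|e\|_2$.

For a fixed $K'\in(k,K)$ it follows that $K'U\le W+C\|e\|_2^2$. Hence $W-kU\ge\varepsilon(U+W)-C\|e\|_2^2$. Since $p_n\ge\beta^d$, this proves (2.4).

**Step 2.** We localize (2.4) to the actual iterates, for which
$$y_{i,j}=T_ix_j,\qquad e_n=\alpha_n(\gamma f(x_n)-\mu Gz_n).$$
For $n\ge s:=d+N$, put
$$D_n=\sum_{l=n-s}^n(U_l+W_l+\|e_l\|^2),\qquad Y_n=r_n+D_n.$$
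We have $x_{l+1}-x_l=hv_l+e_l$. Each $T_i$ is Lipschitzian and is used in any $N$ consecutive steps. Therefore
$$\|x_n-x_l\|^2,\quad\|z_n-x_n\|^2,\quad\|x_n-T_ix_n\|^2\ \le\ CD_n\qquad(n-s\le l\le n).\tag{2.5}$$

Given $s\le m<M$, form a test pair as follows. Keep $x_j$ for $m-d\le j\le M$ and $y_{i,j}$ for $m-d\le j<M$. Set all earlier $x_j$ and all other $y_{i,j}$ to zero, and continue by $x_{n+1}=z_n$ for $n\ge M$. The tail decays geometrically, so Step 1 applies. For this pair:

- All terms with $m\le n<M$ are unchanged.
- The terms with $n<m$ contribute at most $CY_m$ to the right side of (2.4), and those with $n\ge M$ contribute zero.
- Since $\bar y_{M+d}=0$, we have $x_M=-v_{M+d}-h\sum_{n=M}^{M+d-1}v_n$. Hence $r_M\le C\sum_{n\ge M}W_n$.

For the actual iterates,
$$\sum_{n=m}^{M-1}D_n\le(s+1)\Big(D_m+\sum_{n=m}^{M-1}(U_n+W_n+\|e_n\|^2)\Big).$$
Thus (2.4) gives
$$\varepsilon r_M\le CY_m+\sum_{n=m}^{M-1}g_n,\qquad g_n:=2p_n\langle e_n,z_n\rangle+C\|e_n\|^2-\varepsilon D_n.\tag{2.6}$$

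**Step 3.** There is $c>0$ such that, for every $\delta>0$ and all sufficiently large $n$,
$$Y_n\ge\delta\quad\Longrightarrow\quad g_n\le-c\delta\alpha_n/2.\tag{2.7}$$

The operator $B=\mu G-\gamma f$ is $(\mu\eta-\gamma\rho)$-strongly monotone. By (2.5),
$$\langle e_n,z_n\rangle\le\alpha_n\big(-(\mu\eta-\gamma\rho)\|z_n\|^2-\langle B0,z_n\rangle+C\sqrt{D_n}\,\|z_n\|\big).$$
Also $\|e_n\|^2\le C\alpha_n^2(1+Y_n)$ and $\|z_n\|^2\ge r_n/2-CD_n$. So for some $c>0$ and all large $n$,
$$g_n\le-\varepsilon D_n-\alpha_n\big(cr_n+2p_n\langle B0,z_n\rangle-C\alpha_n\big).\tag{2.8}$$

If (2.7) fails along a subsequence, then along it $Y_n\ge\delta$ and
$$\varepsilon D_n/\alpha_n+cr_n\le-2p_n\langle B0,z_n\rangle+C\alpha_n+c\delta/2.$$
The right side is $O(1+\sqrt{Y_n})$. Hence $Y_n$ is bounded and $D_n\to0$ along this subsequence. By (2.5) and Lemma 2.1, the weak cluster points of the corresponding $z_n$ lie in $\Omega$. Then (1.1) gives $\liminf\langle B0,z_n\rangle\ge0$. Thus $\limsup Y_n\le\delta/2$, a contradiction.

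**Step 4.** $x_n\to0$.

We use a last-index argument in the spirit of Maingé [12]. Fix $\delta>0$. By (2.6), (2.7) and $\sum\alpha_n=\infty$, there are infinitely many $m$ with $Y_m<\delta$. For large such $m$, (2.8) gives $g_m\le\delta$. For large $M$, apply (2.6) with the last such $m<M$. This gives $\varepsilon r_M\le(C+1)\delta$, and $\delta$ is arbitrary. □

**Lemma 2.4.** *Take a real test pair with $e_n\equiv0$, and fix $n$.*

*(a) If $w_j>0$, $\Theta\ge1+h\sum_{j=n-d}^{n-1}w_j$ and $K\Theta\le1$, then*
$$KU_n-W_n\le K\Theta\sum_i\lambda_{i,n}\Big(v_n^2+h\sum_{j=\sigma_i(n)}^{n-1}\frac{v_j^2}{w_j}\Big)-\beta v_n^2.$$

*(b) If $K<\beta$, then*
$$KU_n-W_n\le\frac{K\beta\,hd}{\beta-K}\sum_i\lambda_{i,n}\,h\sum_{j=\sigma_i(n)}^{n-1}v_j^2.$$

*Proof.* Put $u_i=y_{i,\sigma_i(n)}-x_n$, $\Delta_i=h\sum_{j=\sigma_i(n)}^{n-1}v_j$ and $V=\sum_i\lambda_{i,n}u_i^2-v_n^2\ge0$. Then
$$U_n=\sum_i\lambda_{i,n}(u_i+\Delta_i)^2,\qquad W_n=\beta v_n^2+V.$$
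For (a), the Cauchy–Schwarz inequality gives $(u_i+\Delta_i)^2\le\Theta(u_i^2+h\sum_jv_j^2/w_j)$, and we discard $(K\Theta-1)V\le0$.

For (b), use $W_n\ge\beta\sum_i\lambda_{i,n}u_i^2$ together with
$$\max_u\{K(u+\Delta_i)^2-\beta u^2\}=\frac{K\beta}{\beta-K}\Delta_i^2,\qquad \Delta_i^2\le hd\cdot h\sum_{j=\sigma_i(n)}^{n-1}v_j^2.\qquad\square$$

All our examples use $H=\mathbb C=\mathbb R^2$, $f=0$, $G=I$ and $\mu=1$, so that $x_{n+1}=(1-\alpha_n)z_n$. They work for every sequence satisfying (A3). Multiplication by $t\in\mathbb C$ is a $k$-strict pseudo-contraction exactly when
$$|t|^2-1\le k|1-t|^2.\tag{2.9}$$

**Lemma 2.5.** *Let $\nu_0,\dots,\nu_d$ be a probability distribution with $\nu_d>0$, mean $m_1$ and variance $m_2$. If $k>(\beta+h^2m_2)/(1+hm_1)^2$, then for some $t$ satisfying (2.9) the recurrence*
$$x_{n+1}=(1-\alpha_n)\Big(\beta x_n+ht\sum_j\nu_jx_{n-j}\Big)$$
*has an unbounded solution.*

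*Proof.* Put $\varphi(\zeta)=h(\zeta-\beta)^{-1}\sum_j\nu_j\zeta^{-j}$. Then $\varphi(\zeta)=\mathbb E\zeta^{-X}$, where $X$ is the sum of a geometric variable and an independent variable with law $\nu$. It has mean $1/h+m_1$ and variance $\beta/h^2+m_2$. Hence
$$\lim_{\omega\to0}\frac{1-|\varphi(e^{\mathrm i\omega})|^2}{|1-\varphi(e^{\mathrm i\omega})|^2}=\frac{\operatorname{Var}X}{(\mathbb EX)^2}<k.$$
So $t=1/\varphi(\zeta)$ satisfies (2.9) strictly for some $\zeta$ on the unit circle. By continuity it does so for some $\zeta$ with $|\zeta|>1$. Fix this $t$.

The companion matrices $A_n$ of the recurrence are invertible and tend to a matrix $A$ with eigenvalue $\zeta$. Write vectors as $u+u'$, along the spectral subspaces of $A$ for moduli $>1$ and $\le1$. In suitable norms, $|Au|\ge a|u|$ and $|Au'|\le a'|u'|$, with $a>a'>1$.

For large $n$, the matrix $A_n$ preserves the cone $|u'|\le|u|$ and multiplies $|u|$ there by at least $a'$. Pulling a nonzero vector of this cone back to time $0$ gives an unbounded solution. □

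## 3. Synchronal algorithm

The arguments of this section allow the weights $\lambda_{i,n}$ to depend on $n$, so they also cover the cyclic algorithm.

**Theorem 3.1.** *With the constant delay $\sigma_i(n)=n-d$, the threshold of the synchronal algorithm (1.2) is $\beta/(1+hd)^2$. The same holds for the cyclic algorithm.*

*Proof.* Take $p_n=1/(1+hd)$ and $K=\beta/(1+hd)^2$. Apply Lemma 2.4(a) with $w_j=1$ and $\Theta=1+hd$. By (2.2),
$$\sum_np_n(KU_n-W_n)\le\Big(K\Theta-\frac{\beta}{1+hd}\Big)\sum_nv_n^2=0.$$
Lemma 2.3 gives convergence for $k<K$. For $k>K$, take all $T_i$ equal and use Lemma 2.5 with $\nu_d=1$. □

**Theorem 3.2.** *Let $k^*$ be the threshold of the synchronal algorithm (1.2) with arbitrary delays at most $d$, and put $\theta=\beta^{(d+1)/6}$. Then:*

*(3.2a) $k^*\le\min\{\beta/(1+hd)^2,\ \beta^{d+1}\}$;*

*(3.2b) $k^*=\beta/(1+hd)^2$ if $hd\le\sqrt2-1$;*

*(3.2c) $k^*\ge\beta^{d+1}/(1+\min\{1,4\theta\})^2$.*

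*The same statements hold for the cyclic algorithm.*

*Proof.* **Step 1.** The upper bounds.

The first comes from Theorem 3.1. For the second, let $k>\beta^{d+1}$, and take $T_ix=tx$ and $\sigma_i(n)=(d+1)\lfloor n/(d+1)\rfloor$. Then
$$x_{(j+1)(d+1)}=(a_j+b_jt)\,x_{j(d+1)},$$
where $a_j,b_j>0$, $a_j\to\beta^{d+1}$ and $b_j\to1-\beta^{d+1}$.

At $t=-(1+k)/(1-k)$, the limit of $a_j+b_jt$ is less than $-1$. Choose a nearby nonreal $t$ in the disc (2.9). Then no multiplier vanishes and their limit has modulus greater than $1$. So the iterates are unbounded when $x_0\ne0$.

For the lower bounds, fix any schedule, its weights, and a real test pair with $e_n\equiv0$. By Lemma 2.3 it suffices to verify $E(K)$.

**Step 2.** If $\tau:=hd\le\sqrt2-1$, then $E(K)$ holds with $K=\beta/(1+\tau)^2$.

Put $b=\beta/(1+\tau)$, so that $\beta-b=b\tau$. Starting from zero at very negative indices, define
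$$g_n=\max\Big\{0,\ v_n^2-h\sum_{j=n-d}^{n-1}g_j\Big\},\qquad Q_n=g_n+h\sum_{j=n-d}^{n-1}g_j,\qquad a_n=bQ_n-\beta g_n.$$
Then $0\le g_n\le v_n^2\le Q_n$. These sequences are summable, and
$$\sum_na_n=(b(1+\tau)-\beta)\sum_ng_n=0.$$

Fix $n$, and write $S_i=h\sum_{j=\sigma_i(n)}^{n-1}Q_j$ and $\Gamma_i=h\sum_{j=\sigma_i(n)}^{n-1}g_j$. Then $\Gamma_i\le S_i$ and $g_n+\Gamma_i\le Q_n$. Put
$$A_i:=a_n+h\sum_{j=\sigma_i(n)}^{n-1}a_j=bQ_n+bS_i-\beta(g_n+\Gamma_i).$$
By (2.2), it suffices to show that $KU_n-W_n\le\sum_i\lambda_{i,n}A_i$.

If $g_n>0$, then $Q_n=v_n^2$ and $A_i\ge bS_i-b\tau v_n^2$. The claim follows from Lemma 2.4(a) with $w_j=1$ and $\Theta=1+\tau$.

If $g_n=0$, then
$$A_i\ge bS_i-b\tau\Gamma_i\ge\beta\,\frac{1-\tau}{1+\tau}S_i\ge\frac{\beta}{2+\tau}S_i,$$
where the last inequality uses $(1+\tau)^2\le2$. Since $K\beta\tau/(\beta-K)=\beta/(2+\tau)$, the claim follows from Lemma 2.4(b). This proves (3.2b).

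**Step 3.** $k^*\ge\beta^{d+1}/4$.

At time $n$, apply Lemma 2.4(a) with $w_j=\beta^{-(n-j)/2}$, $K=\beta/\Theta^2$ and
$$\Theta=1+h\sum_{u=1}^d\beta^{-u/2}=1+(1+\sqrt\beta)(\beta^{-d/2}-1)\le2\beta^{-d/2}.$$
Since $p_n\le\beta^{-(n-j)}p_j$ for $j<n$, summation gives
$$\sum_np_n(KU_n-W_n)\le(K\Theta^2-\beta)\sum_np_nv_n^2=0.$$

**Step 4.** For every set $J$ of $d$ consecutive integers,
$$h\sum_{j\in J}c_j\le1+6\theta,\qquad\text{where } c_j:=\beta^d/p_j\le1.\tag{3.1}$$

Let $j<l$ lie in $J$, and put $u=l-j$. Splitting the sum in (2.1) at $l$, we find
$$1\le p_j+h\sum_{n=j+1}^{j+d}p_n\le\beta^{-(u-1)}p_j+\beta^{-(d-u)}p_l.$$
Let $\overline m\in\{0,\dots,d\}$ be the residue of $m$ modulo $d+1$. For distinct $j,l\in J$, in either order, this says
$$1\le\beta^{\overline{j-l}}/c_j+\beta^{\overline{l-j}}/c_l.$$

Call $j$ *large* if $c_j\ge2\theta^2$. If $j,l$ are large and $\overline{j-l}\ge(d+1)/2$, the first term is at most $\theta/2$. Hence
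$$c_l\le\beta^{\overline{l-j}}/(1-\theta/2).\tag{3.2}$$
In particular $\beta^{\overline{l-j}}>\theta^2$, that is, $\overline{l-j}<(d+1)/3$.

So on the circle $\mathbb R/(d+1)\mathbb Z$, the large indices have pairwise distances less than a third of the circumference. They therefore lie in an arc shorter than a third of the circumference. If there are any, let $j$ be the first one on this arc. Then (3.2) holds for every large $l$, including $l=j$.

The large indices thus contribute at most $1/(1-\theta/2)\le1+\theta$ to (3.1). The others contribute at most $2hd\theta^2\le12\theta^2\log(1/\theta)\le5\theta$.

**Step 5.** $k^*\ge\beta^{d+1}/(1+4\theta)^2$.

Put $t=(\beta^d/(1+6\theta))^{1/2}$, $w_j=t/p_j$, $\Theta=1+1/t$ and $K=\beta/\Theta^2$. Lemma 2.4(a) applies by (3.1). By (2.1),
$$\sum_np_n\sum_i\lambda_{i,n}\,h\sum_{j=\sigma_i(n)}^{n-1}\frac{v_j^2}{w_j}=\sum_j(1-p_j)\frac{v_j^2}{w_j}\le\frac1t\sum_jp_jv_j^2.$$
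So again $\sum p_n(KU_n-W_n)\le(K\Theta^2-\beta)\sum p_nv_n^2=0$. Finally, $\beta^{d/2}\le\theta$ and $\sqrt{1+6\theta}\le1+3\theta$, so
$$K=\frac{\beta^{d+1}}{(\beta^{d/2}+\sqrt{1+6\theta})^2}\ge\frac{\beta^{d+1}}{(1+4\theta)^2}.\qquad\square$$

## 4. Cyclic algorithm

For $d=1$ we can locate exactly where a constant delay stops being the worst case. In particular, for the cyclic algorithm the number $\sqrt2-1$ in (3.2b) cannot be replaced by anything larger than $1/2$.

**Theorem 4.1.** *With arbitrary delays at most $1$ and unrestricted $N$, the threshold of the cyclic algorithm (1.2) is $\beta/C$, where*
$$C=(2-\beta)^2\quad\text{if }\beta\ge\tfrac12,\qquad C=\frac{1+\beta^3}{\beta}=(2-\beta)^2+\frac{(1-2\beta)^2}{\beta}\quad\text{if }\beta<\tfrac12.$$

*Proof.* Put $\pi_m=1-(-h)^{m+1}$, so that $\pi_{-1}=0$.

**Step 1.** Every real square-summable sequence $(u_m)$ satisfies
$$\sum_{m\ge0}\pi_m(u_m+hu_{m+1})^2\le C\sum_{m\ge0}\pi_mu_m^2.\tag{4.1}$$

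We use Schur's test. For $w_m>0$ and $s_m=w_m+hw_{m+1}$,
$$(u_m+hu_{m+1})^2\le s_m\big(u_m^2/w_m+hu_{m+1}^2/w_{m+1}\big).$$
It is therefore enough to arrange that
$$\pi_ms_m+h\pi_{m-1}s_{m-1}\le C\pi_mw_m\qquad(m\ge0),\tag{4.2}$$
where the second term is zero for $m=0$.

If $\beta\ge\frac12$, take $w_m=1+(-h)^{m+1}$. The left side of (4.2) equals $(1+h)^2(1-(\beta/h)h^{2m+2})$ and the right side equals $(1+h)^2(1-h^{2m+2})$. So (4.2) holds.

If $\beta<\frac12$, take
$$w_m=(\beta/h)^m(\beta\pi_{m+1}+h^2\pi_{m-1}).$$
Using $\beta+h^2=1-\beta h=(1+\beta^3)/(1+\beta)$, we get $s_m=(1+\beta^3)(\beta/h)^m\pi_{m+1}$. Hence (4.2) holds with equality. In this case $w$ decays geometrically, so multiplying (4.2) by $w_m$ and summing shows that $u=w$ gives equality in (4.1).

**Step 2.** Every cyclic schedule has property $E(\beta/C)$.

Here $W_n=\beta v_n^2$. At an undelayed step $U_n=v_n^2$, and at a delayed step $U_n=(v_n+hv_{n-1})^2$. Cut $\mathbb Z$ into blocks, starting a new block at each undelayed step.

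In a block with last index $l$, (2.1) gives $p_{l-m}=\pi_m/(1+h)$. Apply (4.1) with $u_m=v_{l-m}$ inside the block and $u_m=0$ outside it. This gives $\sum p_nU_n\le C\sum p_nv_n^2$ over the block.

In an infinite final block, the only bounded solution of $p_n+hp_{n+1}=1$ is constant. There the same inequality follows from $(1+h)^2\le C$.

**Step 3.** Convergence can fail for $k>\beta/C$.

For $\beta\ge\frac12$ this follows from Theorem 3.1. Let $\beta<\frac12$ and $\beta/C<k'<k$. Put $v_{-1}=0$ and, for $0\le n<N$,
$$v_n=w_{N-1-n},\qquad\psi_n=v_n+hv_{n-1}>0,\qquad p_n=\pi_{N-1-n}/(1+h).$$
By the equality case in Step 1, we can fix $N$ so large that
$$S:=\sum_{n=0}^{N-1}p_n(k'\psi_n^2-\beta v_n^2)>0.$$

Let $T_{n+1}$ be multiplication by $t_n=\exp(\mathrm i\delta\psi_n+k'\delta^2\psi_n^2/2)$. These numbers satisfy (2.9) for small $\delta>0$. Use no delay when $N$ divides $n$, and delay $1$ otherwise.

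First run one sweep with $\alpha_n=0$ and $x_0=1$. Induction gives $x_{n+1}-x_n=\mathrm i\delta hv_n+O(\delta^2)$. Put $a_n=|x_{n+1}|^2-|x_n|^2$ and $a_{-1}=0$. Then (2.3) gives
$$a_n+ha_{n-1}=h\delta^2(k'\psi_n^2-\beta v_n^2)+O(\delta^3).$$
Multiplying by $p_n$ and summing, we obtain $|x_N|^2=1+h\delta^2S+O(\delta^3)$. This exceeds $1$ for small $\delta$.

With the actual $\alpha_n$, the multipliers of successive sweeps tend to this number $x_N$. Each multiplier is a positive combination of products of distinct $t_n$, so it has positive real part when $\delta\sum\psi_n<\pi/2$. Thus none vanishes, and the iterates are unbounded for $x_0\ne0$. □

We turn to the synchronal algorithm with cyclically refreshed terms.

**Theorem 4.2.** *For $N\ge2$, the threshold of the scheme (1.3) is*
$$K=\frac{\beta+h^2(N^2-1)/12}{(1+h(N-1)/2)^2}.$$

*Proof.* The upper bound is Lemma 2.5 for the uniform distribution on $\{0,\dots,N-1\}$. It remains to verify $E(K)$, for which we take the weights $p_n=1/(1+h(N-1)/2)$.

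**Step 1.** We reduce $E(K)$ to an inequality on the unit circle, as in the circle criterion of control theory.

Write $y_j=y_{[j+1],j}$. For a real test pair with $e_n\equiv0$ we have $\sum U_n=\|y-x\|_2^2$. By (2.3), $\sum W_n=\|y\|_2^2-\|x\|_2^2$. The Fourier transforms satisfy $(\zeta-\beta)\hat x=hD\hat y$, where $D=N^{-1}\sum_{j=0}^{N-1}\zeta^{-j}$. By Parseval's identity, it suffices to prove
$$K|\zeta-\beta-hD|^2\le|\zeta-\beta|^2-h^2|D|^2\qquad(|\zeta|=1).\tag{4.3}$$

By symmetry and continuity, we may take $\zeta=e^{2\mathrm i\omega}$ with $0<\omega\le\pi/2$ and $\sin N\omega\ne0$. Put
$$q=\cot\omega,\qquad u=\cot\omega-N\cot N\omega,\qquad M=\frac{N^2-1}3,\qquad c=\frac M{(N-1)^2}\le1.$$
Since $D=e^{-\mathrm i(N-1)\omega}\sin N\omega/(N\sin\omega)$,
$$1-|D|^2=|D|^2u'\sin^2\omega,\qquad|1-D|^2=|D|^2\big((N-1)^2+u^2\big)\sin^2\omega.\tag{4.4}$$

**Step 2.** $g:=u'-M-cu^2\ge0$.

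Differentiation gives $u'=3M+u^2-2qu$, so
$$g=2M+(1-c)u^2-2qu.\tag{4.5}$$
For $N=2$ we have $u=\tan\omega$ and $g=0$. Let $N\ge3$.

If $\omega\ge\pi/N$, then
$$q^2\le N^2/9\le4(N+1)(N-2)/9=2M(1-c),$$
so the quadratic (4.5) in $u$ is nonnegative.

On $(0,\pi/N)$ we have $u=M\omega+O(\omega^3)$ near $0$, and $u'>0$ by (4.4). Hence $u>0$ and $g(0+)=0$. Put $q_0=M/u+(1-c)u/2$, so that $q=q_0-g/(2u)$. Differentiate (4.5), using $q'=-1-q^2$ and $u'=g+M+cu^2$. This gives $g'=ag+R$, where
$$a=2(1-c)u-3q-q_0+\frac{M+cu^2}{u},\qquad R=\frac{2(2N-1)(N-2)}9u+\frac{1-c^2}2u^3\ge0.$$
Since $a=-3/\omega+O(\omega)$ near $0$, the function $g\exp(-\int a)$ tends to $0$ there. It is nondecreasing, so $g\ge0$.

**Step 3.** Inequality (4.3) holds.

Put $\chi=(1-|D|^2)/(M\sin^2\omega)$. Since $|\zeta^j-\zeta^l|\le2|j-l|\sin\omega$,
$$1-|D|^2=\frac1{2N^2}\sum_{j,l=0}^{N-1}|\zeta^j-\zeta^l|^2\le M\sin^2\omega.$$
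Thus $\chi\le1$. Step 2 and (4.4) give
$$|D|^2\le\chi,\qquad|1-D|^2\le\chi(N-1)^2\sin^2\omega.$$
Expanding the squares and using $(1-\bar\zeta)D=(1-\zeta^{-N})/N$, we find
$$|\zeta-\beta|^2-h^2|D|^2=4\sin^2\omega\,(\beta+h^2M\chi/4),$$
$$|\zeta-\beta-hD|^2=4\sin^2\omega\,(\beta+hN|D|^2)+h^2|1-D|^2.$$
The quotient of these two quantities is therefore at least
$$\frac{\beta+(h^2M/4)\chi}{\beta+(hN+h^2(N-1)^2/4)\chi}.$$
This expression decreases in $\chi$, because $M\le(N-1)^2$, and it equals $K$ at $\chi=1$. Lemma 2.3 completes the proof. □

If $k\ge\frac12$, the inequality $\beta>k(1+hd)^2$ forces $hd<\sqrt2-1$. Theorems 3.1 and 3.2 then give the replacement for the condition $\beta\ge k$ of [1].

**Corollary 1.** *Let $k\ge\frac12$ and assume (A1)–(A3). Both algorithms (1.2) converge strongly to $x^*$ for all delays at most $d$ if*
$$\beta>k\big(1+(1-\beta)d\big)^2.$$
*If the opposite strict inequality holds, both can be unbounded for linear mappings of the plane.*

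With $r=h/(1+h(N-1)/2)$, the threshold in Theorem 4.2 equals $1-Nr+(N^2-1)r^2/3$. Minimizing over $r$ gives the next statement.

**Corollary 2.** *Assume (A1)–(A3), $N\ge3$ and $k<\dfrac{N^2-4}{4(N^2-1)}$. Then (1.3) converges strongly to $x^*$ for every $\beta\in(0,1)$, including $\beta<k$.*

The thresholds concern outdated values of the $T_i$ themselves. If each $T_i$ is first replaced by the nonexpansive mapping $kI+(1-k)T_i$, then (3.2c) gives convergence for every delay bound, in line with [5–7].

## References

1. M. Tian, L. Di, Synchronal algorithm and cyclic algorithm for fixed point problems and variational inequality problems in Hilbert spaces. *Fixed Point Theory Appl.* 2011, Article 21.
2. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.
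3. M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces. *Nonlinear Anal.* 73 (2010).
4. D. Blatt, A. O. Hero, H. Gauchman, A convergent incremental gradient method with a constant step size. *SIAM J. Optim.* 18 (2007).
5. L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions. *Numer. Math.* 62 (1992).
6. P. L. Combettes, L. E. Glaudin, Solving composite fixed point problems with block updates. *Adv. Nonlinear Anal.* 10 (2021).
7. X. Wu, C. Liu, S. Magnússon, M. Johansson, Delay-agnostic asynchronous coordinate update algorithm. *ICML* 2023; arXiv:2305.08535.
8. Z. Peng, Y. Xu, M. Yan, W. Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.* 38 (2016).
9. H. Heaton, Y. Censor, Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems. *J. Global Optim.* 74 (2019); arXiv:1808.04723.
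10. O. I. Nenya, V. I. Tkachenko, S. I. Trofimchuk, On sharp conditions for the global stability of a difference equation satisfying the Yorke condition. *Ukrainian Math. J.* 60 (2008).
11. G. Marino, H.-K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. *J. Math. Anal. Appl.* 329 (2007).
12. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* 16 (2008).
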